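# How close can linear relaxations come to semidefinite certificates of robustness?

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex relaxations can prove that a neural network resists every small perturbation of its input. Raghunathan, Steinhardt and Liang showed that on a ReLU layer with $n$ inputs, $n$ units and random sign weights, their semidefinite relaxation is tighter than the standard linear program (LP) by a factor of order $\sqrt n$. Their result concerns one LP, and much stronger LPs have been developed since. We determine the gap, up to constant factors, for the best LP of any size $N$ above a fixed polynomial, with arbitrary auxiliary variables. If the inequalities do not depend on the weights, the optimal gap is $1+(n/\log N)^{1/2}$. If each inequality may depend arbitrarily on the weights of $k$ units, where $1\le k\le\log N$, it is $1+(n/\log N)^{1/4}$. Thus a polynomial-size LP reduces the square root to a fourth root, and further progress is logarithmic in the size. The proof constructs a signed distribution that is nearly nonnegative on every fixed nonnegative test function, with estimates independent of the dimension.

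## 1 Introduction

Small changes to an input can flip the prediction of an accurate neural network [2]. A certificate of robustness rules this out by bounding the worst-case margin over all permitted changes. The most widely used certificates come from linear programming [3, 4]. Semidefinite programs (SDPs) often give better ones, at a much higher computational cost.

Raghunathan, Steinhardt and Liang [1] gave a theoretical reason to pay this cost. For a layer with $d$ inputs, $m$ units and random sign weights, the standard "triangle" LP has value at least $md/2$, while their SDP has value $O(m\sqrt d+d\sqrt m)$. LP verifiers have since acquired exact single-unit hulls [5, 6], constraints on groups of units [7], and branching [8]. It is natural to ask whether these devices, or others not yet invented, can close the gap.

Call an LP *$k$-local* if each of its inequalities depends on the weights of at most $k$ units. Its variables and equality constraints are unrestricted. We study all such LPs on the random network of [1]. For $m=d=n$, the results are as follows.

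1. Every $0$-local LP with $N$ inequalities loses a factor $\Omega((n/\log N)^{1/2})$ against the SDP. So the gap of [1] extends from one LP to every extended formulation, and the dependence on $N$ is optimal.

2. There is a $1$-local LP with $O(n^2)$ inequalities that loses only $O(n^{1/4})$. With $N$ inequalities the loss can be reduced to $O(1+(n/\log N)^{1/4})$.

3. Every $k$-local LP with $N$ inequalities loses $\Omega((n/(k+\log N))^{1/4})$. In particular, matching the SDP up to a constant requires exponentially many inequalities, or inequalities that read a constant fraction of the network.

**Related work.** Two lines of research bear on this question. The first analyzes particular relaxations of neural networks. Salman et al. [9] identified a barrier for relaxations that treat each activation separately. Mao et al. [10] showed that layerwise multi-unit relaxations are incomplete on deep networks. Zhang [11] studied when the SDP is exact, and Chiu et al. [12] obtained a square-root improvement over per-unit bound propagation for $\ell_2$ attacks. None of these results bounds LPs with arbitrary auxiliary variables.

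The second line proves lower bounds for general extended formulations, whose feasible region does not depend on the instance [13, 14, 15]. It includes recent exponential and nearly exponential bounds [16, 17], and bounds for random constraint satisfaction problems [18]. The closest result to ours is due to Fawzi [19]. He showed that approximating the Gaussian width of the set of $n\times n$ density matrices within a factor of two requires LP size $\exp(\Omega(n^{1/3}))$. His argument loses $(\log N)^{3/2}$ where our $0$-local bound loses the optimal $(\log N)^{1/2}$. We know of no earlier counterpart to the bounds for $k\ge1$, where the feasible region changes with the weights.

Several ingredients are borrowed. Brown-Cohen and Raghavendra [18] refuted general LP certificates using pseudo-calibration [20], and we follow that overall plan with a different positivity argument. Our truncation by number of rows is the samplewise degree of [21]. Lemma 4 extends the level-two inequality used in [19, 22] to functions that are only approximately nonnegative. The upper bounds use disjunctive formulations [24] and the idea that LPs can imitate spectral arguments, which appears in O'Donnell and Schramm [23].

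## 2 Setup

**Notation.** The $i$-th row of a matrix $W$ is $W_i$, and $W_S$ is the submatrix of rows in $S$. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. Let $a^\pm=\max(\pm a,0)$. The letter $C$ denotes a universal constant that may change between occurrences.

**Network and attack model.** We use the setting of [1, Proposition 1]. The entries of $W\in\{\pm1\}^{m\times d}$ are independent and uniform. The activations are $z=\mathrm{ReLU}(Wx)$, the output is $\sum_i z_i$, and the attacker chooses $x\in[-1,1]^d$. The network is positively homogeneous, so a ratio between two upper bounds on its output is also a ratio between the radii they certify against a fixed positive threshold.

**Optimization objective.** Introduce a sign $s_i$ that switches unit $i$ on or off. On $\Omega=\{\pm1\}^m\times\{\pm1\}^d$, define
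$$\varphi_W(s,x)=\sum_{i=1}^m\frac{1+s_i}{2}\,W_i^\top x .$$
Maximizing over $s$ recovers the network output, and $\varphi_W$ is linear in $x$. The worst-case output is therefore $f^\star=\max_\Omega\varphi_W$.

**The semidefinite benchmark.** Put $\Gamma=m\sqrt d+d\sqrt m$. Proposition 1 of [1] states that the value $f_{\rm SDP}\ge f^\star$ of their relaxation satisfies
$$f_{\rm SDP}\le C\,\Gamma\quad\text{with probability at least }1-e^{-(m+d)}.\tag{1}$$
This is the correct order. By its second and fourth moments, a sum of $n$ independent signs has mean absolute value at least $\sqrt{n/3}$. Averaging the output over $x$ gives $2f^\star\ge m\sqrt{d/3}$. Since $\varphi_W(s,x)+\varphi_W(-s,-x)=s^\top Wx$, maximizing over $x$ and averaging over $s$ gives $2f^\star\ge d\sqrt{m/3}$. Hence, for every $W$,
$$f^\star\ge\Gamma/7.\tag{2}$$

## 3 Local linear relaxations

**Key insight.** Size alone cannot limit an LP that sees all the weights, since the single inequality $\varphi_W\le f^\star$ is exact. We therefore track two resources: the number of inequalities, and the number of units that each inequality reads.

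### 3.1 General LPs

**Definition 1.** An *LP relaxation $\mathcal R$ of size $N$* assigns to each $W$:

- a polyhedron $Q_W$, described by any number of linear equalities and $N$ linear inequalities;
- a map $v_W:\Omega\to Q_W$;
- an affine objective that equals $\varphi_W(s,x)$ at $v_W(s,x)$.

Its value $f_{\mathcal R}$ is the supremum of the objective over $Q_W$. Let $b_{\ell,W}(s,x)\ge0$ be the slack of inequality $\ell$ at $v_W(s,x)$. A family of functions $b_W$ is *$k$-local* if it depends on $W$ only through $W_S$, for some fixed set $S$ of at most $k$ rows. The relaxation is *$k$-local* if each of its $N$ slacks is.

Clearly $f_{\mathcal R}\ge f^\star$. By Farkas' lemma, $f_{\mathcal R}\le T$ implies an identity
$$T-\varphi_W=\lambda_0+\sum_{\ell=1}^N\lambda_\ell\, b_{\ell,W}\quad\text{on }\Omega,\qquad\lambda_0,\dots,\lambda_N\ge0.\tag{3}$$
The multipliers may depend on all of $W$.

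Conversely, any $N$ nonnegative functions define a relaxation. Its variable is a linear functional $L$ on the span of $1$, $\varphi_W$ and the $b_{\ell,W}$. It maximizes $L[\varphi_W]$ subject to $L[1]=1$ and $L[b_{\ell,W}]\ge0$, and $v_W(s,x)$ is evaluation at $(s,x)$. Its value is at most $T$ whenever (3) holds.

### 3.2 Examples

An LP with objective $\sum_i z_i$ fits Definition 1 after adding $m$ inequalities, each $1$-local. Introduce variables $z_i'\le z_i$, let $v_W$ assign them the values $\frac{1+s_i}2W_i^\top x$, and maximize $\sum_i z_i'$.

**The triangle LP.** The LP analyzed in [1] is $1$-local and has size $O(m+d)$. Its bound is also certified by the $0$-local functions $1\pm x_j$ and $1\pm s_ix_j$. Indeed, its upper envelope $(W_i^\top x+d)/2$ exceeds $\frac{1+s_i}2W_i^\top x$ by $\frac12\sum_j(1-W_{ij}s_ix_j)$.

**Multi-unit hulls.** For $|S|=k$, the convex hull of the graph of $x\mapsto z_S$ over the input box has a disjunctive formulation [24] with at most $2^k(2d+k+1)$ inequalities. Each slack is the indicator of an activation pattern on $S$, multiplied by $1$, $1\pm x_j$, or $\pm W_i^\top x$ with $i\in S$. Imposing these hulls for all $S$ gives a $k$-local LP with $\log N=O(k\log(2md))$.

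**Branch and bound.** Consider a search tree of depth $r$ that splits on activations and solves the triangle LP at its leaves. For every partial activation pattern on at most $r$ units, take its indicator and the products of that indicator with the leaf inequalities. This gives an $(r+1)$-local LP of size $O((2m+1)^r(m+d))$. It is at least as tight as every such tree, including trees chosen after seeing $W$, because the leaf certificates multiplied by the leaf indicators sum to a global certificate.

## 4 Analysis of the relaxations

### 4.1 Where the exponents come from

The following heuristic is not used in the proofs. To fool an LP, we look for a fictitious distribution under which $x$ has mean zero and $s_ix_j$ has mean $\eta W_{ij}$. Its objective value is $\eta md/2$.

An LP of size $N$ can enumerate the values of $h\approx\log N$ coordinates. A typical $h\times h$ submatrix of $W$ has norm of order $\sqrt h$, so these correlations look realizable until $\eta\approx h^{-1/2}$.

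An inequality that reads $W_i$ can also demand that $(W_i^\top x)^2$ have mean at least $(\eta d)^2$. To satisfy it, we perturb the covariance of $x$ by about $\eta^2(W^\top W-mI)$. The entries of this perturbation have size $\eta^2\sqrt m$, and they must also stay below $h^{-1/2}$. This suggests $\eta\approx(mh)^{-1/4}$.

The difficulty is that a general slack function depends on all the coordinates and need not have low degree.

### 4.2 Comparison with the semidefinite relaxation

Both predictions are nevertheless correct.

**Theorem 1.** *There are universal constants $\gamma_1,\gamma_2>0$ such that the following hold for all $m,d\ge1$.*

*(a) Let $\mathcal R$ be a $k$-local LP relaxation of size $N\ge1$. Let $0<\delta<1$ and $\Lambda=\log(2N/\delta)$. With probability at least $1-\delta$,*
$$f_{\mathcal R}\ge\gamma_1\Big(\Gamma+\frac{md}{\sqrt\Lambda}\Big)\quad\text{if }k=0,\qquad f_{\mathcal R}\ge\gamma_1\Big(\Gamma+\frac{md}{(m(k+\Lambda))^{1/4}}\Big)\quad\text{if }k\ge1.$$

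*(b) For every $N\ge(2md)^4$, there are a $0$-local relaxation $\mathcal R_0$ and a $1$-local relaxation $\mathcal R_1$, each of size at most $N$, with*
$$\mathbb E f_{\mathcal R_0}\le\gamma_2\Big(\Gamma+\frac{md}{\sqrt{\log N}}\Big),\qquad \mathbb E f_{\mathcal R_1}\le\gamma_2\Big(\Gamma+\frac{md}{(m\log N)^{1/4}}\Big).$$

The proof is in Appendix A. Taking $\delta=1/2$ shows that the bounds in (b) are optimal up to constants, for $k=0$ and for every $1\le k\le\log N$ respectively. Taking $\delta=1/4$ and using (1) gives the following.

**Corollary 1.** *Let $m=d=n$. Suppose that a $k$-local relaxation of size $N$ satisfies $f_{\mathcal R}\le Kf_{\rm SDP}$ with probability at least $1/2$. Then $k+\log(8N)\ge n/(CK^4)$. If $k=0$, then $\log(8N)\ge n/(CK^2)$.*

## 5 Discussion

On square random layers, the advantage of the SDP survives every LP of subexponential size whose inequalities read $o(n)$ units. Allowing an inequality to read one unit changes the exponent of the gap. Allowing it to read $\log N$ units gains only a further constant factor. The shape of the layer also matters: when $m\ge d^2$, a polynomial-size $1$-local LP already matches the SDP up to a constant.

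The theorem has limits. We have not optimized the constants, and the proof gives a very small $\gamma_1$. For the triangle LP itself, the direct bound $md/2$ of [1] is stronger than (a) by a factor of order $\sqrt{\log N}$; part (b) shows that a statement about all polynomial-size LPs must lose this factor. If cuts are selected after inspecting the whole network, $N$ counts the pool from which they are drawn, or a local formulation that implies them. Finally, we do not determine the exact trade-off when $k$ is much larger than $\log N$.

## A Proof of Theorem 1

**Part 1: Lower-bounding every local LP.** The following lemma supplies the fictitious distribution of Section 4.1. It is proved in Section A.1.

**Lemma 1.** *Let $h\ge2$ be even. Suppose that $k=0$, or that $k\ge1$ and $4k\le h\le m/2$. There are a number $\eta$ and linear functionals $L_W$ on the real functions on $\Omega$ such that:*

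1. *$L_W[1]=1$, $L_W[x_j]=0$ and $L_W[s_ix_j]=\eta W_{ij}$ for all $W,i,j$.*
2. *$\eta\ge h^{-1/2}/C$ if $k=0$, and $\eta\ge(mh)^{-1/4}/C$ if $k\ge1$.*
3. *Every $k$-local family $b_W:\Omega\to[0,1]$ satisfies $\|(L_W[b_W])^-\|_2\le4e^{-h/16}$.*

Let $h$ be the smallest even integer that is at least $4k+16\log(8N/\delta)$. Then $h\le C(k+\Lambda)$. If $k\ge1$ and $h>m/2$, we have $md/(m(k+\Lambda))^{1/4}\le Cd\sqrt m$, so (a) follows from (2). In all other cases Lemma 1 applies.

Divide each slack that is not identically zero by its maximum on $\Omega$. This preserves locality. By property 3 and Markov's inequality,
$$\sum_{\ell=1}^N(L_W[b_{\ell,W}])^-\le\frac12$$
with probability at least $1-8Ne^{-h/16}\ge1-\delta$. Fix such a $W$. We may assume that $T=f_{\mathcal R}$ is finite. Take an identity (3), with $\lambda_\ell=0$ for slacks that vanish identically.

Since $\varphi_W\le T$ and $\varphi_W$ is odd in $x$, we have $T-\varphi_W\le2T$. Evaluating (3) where $b_{\ell,W}=1$ gives $\lambda_\ell\le2T$. Now apply $L_W$ to (3):
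$$T-\frac{\eta md}{2}\ \ge\ -2T\sum_\ell(L_W[b_{\ell,W}])^-\ \ge\ -T.$$
Thus $T\ge\eta md/4$. Together with property 2 and (2), this proves (a).

**Part 2: Upper-bounding the best local LP.** We use the standard bound $\mathbb E\|A\|_{\rm op}^2\le C(a+b)$ for an $a\times b$ matrix of independent signs, which follows from [25, Theorem 5.39]. Fix an integer $1\le r\le\min(m,d)$.

*The relaxation $\mathcal R_0$.* Partition the units into at most $2m/r$ blocks $B$ of size at most $r$. Use the functions
$$\mathbf 1[s_B=a]\,(1\pm x_j),\qquad a\in\{\pm1\}^B,\quad 1\le j\le d.$$
There are at most $2^{r+1}md$ of them. For each $B$ and $a$, the vector $w=\sum_{i\in B}\frac{1+a_i}2W_i$ satisfies $\sum_j|w_j|\le T_B:=\sqrt{rd}\,\|W_B\|_{\rm op}$. Hence $\mathbf 1[s_B=a](T_B-w^\top x)$ is a nonnegative combination of our functions. Summing over $a$ and $B$ gives (3) with $T=\sum_BT_B$, so
$$\mathbb E f_{\mathcal R_0}\le C\big(m\sqrt d+md/\sqrt r\big).\tag{4}$$

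*The relaxation $\mathcal R_1$.* Put $t=\sqrt d+d(mr)^{-1/4}$. Partition the inputs into at most $2d/r$ blocks of size at most $r$. Use the $m$ nonnegative $1$-local functions
$$b_i=t+\frac{(W_i^\top x)^2}{4t}-\frac{1+s_i}{2}W_i^\top x,$$
together with the indicators $\mathbf 1[x_B=a,\,x_{B'}=a']$ for all pairs of blocks and all sign patterns. The size is at most $m+4^rd^2$.

Let $W^B$ be the submatrix of columns in $B$, and set
$$U_{BB'}=\max_{x\in\{\pm1\}^d}\langle W^Bx_B,W^{B'}x_{B'}\rangle,\qquad U=\sum_{B,B'}U_{BB'}.$$
Then $U-|Wx|^2$ is a nonnegative combination of the indicators, and
$$mt+\frac U{4t}-\varphi_W=\sum_ib_i+\frac{U-|Wx|^2}{4t}.$$
Hence $f_{\mathcal R_1}\le mt+U/(4t)$.

On the diagonal, $\mathbb EU_{BB}\le r\,\mathbb E\|W^B\|_{\rm op}^2\le Crm$. For $B\ne B'$, condition on $W^B$. Then $U_{BB'}$ is the maximum of at most $4^r$ Rademacher sums, each with coefficient norm at most $r\|W^B\|_{\rm op}$. The subgaussian maximal inequality gives $\mathbb EU_{BB'}\le Cr^{3/2}\sqrt m$. Therefore $\mathbb EU\le C(md+d^2\sqrt{m/r})\le Cmt^2$, and
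$$\mathbb E f_{\mathcal R_1}\le C\big(m\sqrt d+md/(mr)^{1/4}\big).\tag{5}$$
The case $r=1$ is the LP of size $O(m+d^2)$ announced in the introduction.

To prove (b), take $r=\min\{m,d,\lfloor\frac14\log_2N\rfloor\}$. Both sizes are at most $2\cdot4^r(md)^2\le N$. If $r=\lfloor\frac14\log_2N\rfloor$, then (4) and (5) give the claimed bounds. If $r=\min(m,d)$, both right-hand sides are at most $C\Gamma$, using $(md)^{3/4}\le\Gamma$. ∎

### A.1 Proof of Lemma 1

**Gaussian notation.** The letters $g,g'$ denote standard Gaussian vectors, and $G$ denotes a standard Gaussian $m\times d$ matrix. For a function $\psi$ that is square integrable under a standard Gaussian measure, put
$$\psi^\sharp(w)=\mathbb E\,\psi(w+g).$$
This transform sends the monic Hermite polynomial $\mathrm{He}_\nu$ to the monomial $w^\nu$. If $\psi^\sharp=\sum_\nu a_\nu w^\nu$, Parseval's identity reads
$$\|\psi\|_2^2=\sum_\nu\nu!\,a_\nu^2=\sum_{r\ge0}\frac{|\nabla^r\psi^\sharp(0)|^2}{r!}.\tag{6}$$

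Write points of $\mathbb R^m\times\mathbb R^d$ as $(u,v)$. For a matrix $M$, let $\mathcal D_M=\sum_{i,j}M_{ij}\partial_{u_i}\partial_{v_j}$. Given $\psi$ on $\mathbb R^m\times\mathbb R^d$ and $\theta>0$, define polynomials $P_r[\psi]$ and $P[\psi]$ in the entries of $G$ by
$$P_r[\psi]^\sharp(M)=\frac{\theta^r}{r!}\,(\mathcal D_M^r\psi^\sharp)(0),\qquad P[\psi]=\sum_{r=0}^{h/2}P_r[\psi].$$
They depend linearly on $\psi$. Applying (6) twice gives, for $r\ge1$,
$$\|P_r[\psi]\|_2^2=\frac{\theta^{2r}}{r!}\,|\nabla_u^r\nabla_v^r\psi^\sharp(0)|^2\le\frac{\theta^{2r}(2r)!}{r!}\|\psi\|_2^2\le(2r\theta^2)^r\|\psi\|_2^2.\tag{7}$$

The main analytic fact is that $P$ nearly preserves positivity.

**Lemma 2.** *There is a universal $c_0\in(0,1/16]$ with the following property. For all $m,d$, every even $h\ge2$, and every square-integrable $\psi\ge0$, the choice $\theta=c_0/\sqrt h$ gives*
$$\|P[\psi]^-\|_2\le2e^{-h/8}\|\psi\|_2.$$

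We prove it in Section A.2. Fix this $\theta$, and realize the weights as $W=\operatorname{sign}G$.

**The case $k=0$.** Define
$$L_W[b]=\mathbb E\big[P[b\circ\operatorname{sign}](G)\mid W\big].$$
Property 3 follows from Lemma 2 and Jensen's inequality. If $\psi$ does not depend on $u$, then $P[\psi]=\mathbb E\psi$. This gives $L_W[1]=1$ and $L_W[x_j]=0$.

For $b=s_ix_j$, the function $\psi=b\circ\operatorname{sign}$ has $\psi^\sharp=\chi(u_i)\chi(v_j)$, where $\chi$ is odd and $\chi'(0)=\sqrt{2/\pi}$. So $P[\psi]$ is an odd function of $G_{ij}$ alone, and $P_1[\psi]=\frac2\pi\theta G_{ij}$. It follows that $L_W[s_ix_j]=\eta W_{ij}$, where $\eta=\mathbb E[P[\psi]\operatorname{sign}G_{ij}]$ does not depend on $i,j$. For $r\le h/2$ we have $2r\theta^2\le16^{-2}$, so (7) gives
$$\eta\ge(2/\pi)^{3/2}\,\theta-\theta\sum_{r\ge3}\sqrt{2r}\,16^{-(r-1)}\ge\theta/3.$$

**The case $k\ge1$.** Set
$$\kappa=\Big(\frac h{4m}\Big)^{1/4},\qquad\alpha=\theta^2\kappa^2=\frac{c_0^2}{2\sqrt{mh}}.$$
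Note that $\alpha h\le1$. Let $\sigma$ be a uniform sign vector, independent of all Gaussian variables. For $B\subseteq[m]$ with $|B|\le h$, define
$$y_B=\sqrt\alpha\sum_{i\in B}\sigma_iG_i+\sqrt{2-\alpha|B|}\;g,\qquad\mu_B[b]=\mathbb E_{\sigma,g}\,b(\sigma,\operatorname{sign}y_B).$$
Our functional is
$$\mathcal L_G[b]=\sum_{|A|\le h}\ \sum_{B\subseteq A}(-1)^{|A\setminus B|}\mu_B[b],\qquad L_W[b]=\mathbb E\big[\mathcal L_G[b]\mid W\big].$$

We have $\mu_B[1]=1$ and, by symmetry, $\mu_B[x_j]=0$. Hence $L_W[1]=1$ and $L_W[x_j]=0$.

Fix $j$ and condition on $W$. The variables $\xi_i=\sigma_iG_{ij}$ are independent standard Gaussians, and $\sigma_i=W_{ij}\operatorname{sign}\xi_i$. The correlation of $\xi_i$ with $(y_B)_j$ is $\sqrt{\alpha/2}$ for $i\in B$, and zero otherwise. The arcsine formula for Gaussian signs gives
$$\mathbb E\big[\mu_B[s_ix_j]\mid W\big]=\eta W_{ij}\mathbf 1[i\in B],\qquad\eta=\frac2\pi\arcsin\sqrt{\alpha/2}\ge\frac{c_0}{\pi(mh)^{1/4}}.$$
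The alternating sum of $\mathbf 1[i\in B]$ over $B\subseteq A$ equals $\mathbf 1[A=\{i\}]$. This proves properties 1 and 2.

For property 3, we first treat test functions that read no weights. The next lemma is proved in Section A.3.

**Lemma 3.** *Let $h\le m'\le m$, let $G$ have $m'$ rows, and let $b:\{\pm1\}^{m'}\times\mathbb R^d\to[0,1]$ be measurable. For $|B|\le h$ and $D\le h$, put*
$$F_B(G)=\mathbb E_{\sigma,g}\,b\Big(\sigma,\ \sqrt\alpha\sum_{i\in B}\sigma_iG_i+\sqrt{1-\alpha|B|}\;g\Big),\qquad F^{\le D}[b]=\sum_{|A|\le D}\sum_{B\subseteq A}(-1)^{|A\setminus B|}F_B.$$
*There is a polynomial $\Pi[b]$ such that $\|\Pi[b]^-\|_2\le2e^{-h/16}$ and $\|F^{\le D}[b]-\Pi[b]\|_2\le2e^{-h/2}$ for all $h/2\le D\le h$.*

Let $b_W$ depend only on $W_S$, where $|S|\le k$. Condition on $G_S$, so that $b=b_W$ is a fixed function. For $R\subseteq S$, define
$$b_R(\sigma_{S^c},y)=\mathbb E_{\sigma_S,g'}\,b\Big(\sigma,\ \operatorname{sign}\Big(y+\sqrt\alpha\sum_{i\in R}\sigma_iG_i+\sqrt{1-\alpha|R|}\;g'\Big)\Big)\in[0,1].$$
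Split the sets in the definition of $\mathcal L_G$ into their parts inside and outside $S$. As functions of $G_{S^c}$,
$$\mathcal L_G[b]=\sum_{R\subseteq A\subseteq S}(-1)^{|A\setminus R|}\,F^{\le h-|A|}[b_R].$$
Lemma 3 applies because $m-|S|\ge h$ and $h-|A|\ge h/2$. Replacing each $F^{\le h-|A|}[b_R]$ by $\Pi[b_R]$ changes the sum by at most $3^k\cdot2e^{-h/2}$ in $L^2$. After this replacement, the sum over $A$ cancels every term except $\Pi[b_S]$. Since $k\le h/4$,
$$\|\mathcal L_G[b]^-\|_2\le2e^{-h/16}+2\cdot3^{h/4}e^{-h/2}\le4e^{-h/16}.$$
This holds for every value of $G_S$. Averaging over $G_S$ and applying Jensen's inequality proves property 3. ∎

### A.2 Proof of Lemma 2

Let $\beta_t$ be standard Brownian motion in $\mathbb R^n$, started at zero. For a polynomial $p$, define
$$\mathsf H_tp=e^{-t\Delta/2}p,\qquad X_t=(\mathsf H_tp)(\beta_t),\qquad V_t=(\nabla\mathsf H_tp)(\beta_t).$$
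The exponential is a finite sum, and $\mathsf H_tw^\nu=t^{|\nu|/2}\mathrm{He}_\nu(w/\sqrt t)$, where $|\nu|$ is the total degree. Both $X$ and $V$ are continuous martingales with all moments finite. Moreover $dX_t=V_t\cdot d\beta_t$, and
$$\|X_t\|_2^2=\sum_{r\ge0}\frac{t^r}{r!}\,|\nabla^rp(0)|^2.\tag{8}$$

The next lemma bounds the Hessian at a nonpositive point by the negative parts of $X$, up to an exponentially small multiple of $\|X_h\|_2$. It is proved in Section A.4.

**Lemma 4.** *Let $h\ge2$ be an integer, and let $p$ be a polynomial with $p(0)\le0$. Then*
$$|\nabla^2p(0)|^2\le C\Big(\sum_{i=0}^he^{-2i}\|X_i^-\|_2^2+e^{-2h}\|X_h\|_2^2\Big),$$
*where $C$ does not depend on $n$, $h$ or $p$.*

**A flow of polynomials.** Take $n=m+d$ and normalize $\|\psi\|_2=1$. Let $p_0$ be the Taylor polynomial of degree $h$ at zero of $w\mapsto\psi^\sharp(w/\sqrt{8h})$. Let $Z(\tau)$ be an $m\times d$ matrix of independent Brownian motions, independent of $\beta$, and set
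$$p_\tau=\exp\Big(\mathcal D_{Z(\tau)}-\frac\tau2\Delta_u\Delta_v\Big)p_0,\qquad X_t^\tau=(\mathsf H_tp_\tau)(\beta_t).$$
The operators $\partial_{u_i}\partial_{v_j}$ commute, are nilpotent on polynomials of degree at most $h$, and have squares summing to $\Delta_u\Delta_v$. Itô's formula therefore gives
$$dp_\tau=\sum_{i,j}\partial_{u_i}\partial_{v_j}p_\tau\,dZ_{ij}.\tag{9}$$

View $p_\tau(0)$ as a function of $G=Z(\tau)/\sqrt\tau$. By the Gaussian moment generating function, its transform is $M\mapsto(\exp(\sqrt\tau\,\mathcal D_M)p_0)(0)$. Comparing with the definition of $P$, we obtain
$$p_\tau(0)=P[\psi](G)\quad\text{for }\theta=\frac{\sqrt\tau}{8h}.\tag{10}$$

**Second moments.** Let $a_r(\tau)=\mathbb E|\nabla^rp_\tau(0)|^2$, which vanishes for $r>h$. For $r\le h$, (6) gives $a_r(0)\le r!/(8h)^r\le8^{-r}$. By (9), $a_r'\le a_{r+2}$. Downward induction on $r$ yields $a_r(\tau)\le8^{-r}e^{\tau/64}$. So by (8),
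$$\mathbb E(X_t^\tau)^2\le e^{t/8+\tau/64}\le e^{h/2}\qquad(t\le2h,\ \tau\le h).\tag{11}$$

**Initial negative parts.** Put $\Psi_j(\tau)=\mathbb E((X_j^\tau)^-)^2$. For $j\le h$, the variable $X_j^0$ is the part of Hermite degree at most $h$ of the nonnegative variable $\mathbb E[\psi(\beta_{8h}/\sqrt{8h})\mid\beta_j]$. The remainder has squared norm at most $(j/8h)^h$. Hence $\Psi_j(0)\le8^{-h}$.

**Growth of the negative parts.** Itô's formula applies to $x\mapsto(x^-)^2$, whose derivative is Lipschitz. With (9), it shows that $\Psi_j$ is absolutely continuous and that, for almost every $\tau$,
$$\Psi_j'(\tau)\le\mathbb E\Big[\mathbf 1[X_j^\tau\le0]\ |(\nabla^2\mathsf H_jp_\tau)(\beta_j)|^2\Big].$$
Condition on $Z$ and $\beta_j$. Apply Lemma 4 to the polynomial $w\mapsto(\mathsf H_jp_\tau)(\beta_j+w)$ and the Brownian motion $\beta_{j+t}-\beta_j$. The associated martingale is $X^\tau_{j+t}$. Using (11), for $j\le h$ and $\tau\le h$ we get
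$$\Psi_j'\le C\Big(\sum_{i=0}^he^{-2i}\Psi_{j+i}+e^{-3h/2}\Big).$$

Let $\Phi=\sum_{j=0}^he^{-j}\Psi_j$. For each $l$ we have $\sum_{i+j=l}e^{-j-2i}\le2e^{-l}$. For $h<l\le2h$, (11) gives $\Psi_l\le e^{h/2}$. Summing the last display with weights $e^{-j}$ therefore yields
$$\Phi'\le C_1\big(\Phi+e^{-h/2}\big)$$
for a universal $C_1\ge1$. Also $\Phi(0)\le2e^{-h/2}$. At $\tau=h/(4C_1)$, Grönwall's inequality gives
$$\mathbb E(p_\tau(0)^-)^2=\Psi_0(\tau)\le\Phi(\tau)\le3e^{-h/4}.$$
By (10), this proves the lemma with $c_0=1/(16\sqrt{C_1})$. ∎

### A.3 Proof of Lemma 3

Consider the entire function
$$H(M)=\mathbb E_{\sigma,g}\,b\big(\sigma,\sqrt\alpha\,M^\top\sigma+g\big)=\sum_\nu H_\nu M^\nu.$$
Let $M_{[B]}$ be $M$ with the rows outside $B$ set to zero. For fixed $\sigma$, the second argument of $b$ in the definition of $F_B$ is a standard Gaussian vector. Hence $F_B^\sharp(M)=H(M_{[B]})$. By inclusion–exclusion, $F^{\le D}[b]^\sharp$ consists of exactly those monomials of $H$ that involve at most $D$ rows.

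Define the nonnegative function
$$\psi(u,v)=\mathbb E_\sigma\Big[e^{\kappa\langle\sigma,u\rangle-\kappa^2m'/2}\,b(\sigma,v)\Big],$$
and let $\Pi[b]=P[\psi]$. Since $0\le b\le1$,
$$\|\psi\|_2^2\le\mathbb E_{\sigma,\sigma'}e^{\kappa^2\langle\sigma,\sigma'\rangle}=(\cosh\kappa^2)^{m'}\le e^{m\kappa^4/2}=e^{h/8},$$
where $\sigma'$ is an independent copy of $\sigma$. Lemma 2 now gives $\|\Pi[b]^-\|_2\le2e^{-h/16}$.

Next, $\psi^\sharp(u,v)=\mathbb E_{\sigma,g}[e^{\kappa\langle\sigma,u\rangle}b(\sigma,v+g)]$. On the term indexed by $\sigma$, the operator $\theta\mathcal D_M$ differentiates in $v$ along $\theta\kappa M^\top\sigma=\sqrt\alpha\,M^\top\sigma$. Thus $P_r[\psi]^\sharp$ is the homogeneous part of $H$ of degree $r$. A monomial of degree at most $h/2$ involves at most $D$ rows, so (6) gives
$$\|F^{\le D}[b]-\Pi[b]\|_2^2\le\sum_{h/2<r\le2h}\|P_r[\psi]\|_2^2+\sum_{|A|=h}\ \sum_{\substack{\nu\text{ supported on rows }A\\|\nu|>2h}}\nu!\,H_\nu^2.\tag{12}$$

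For $r\le2h$ we have $2r\theta^2\le1/64$. By (7), the first sum is at most $e^{h/8}\sum_{r>h/2}64^{-r}\le e^{-h}$.

For the second sum, fix $A$ with $|A|=h$. The function $G\mapsto\mathbb E_\sigma\,b(\sigma,h^{-1/2}\sum_{i\in A}\sigma_iG_i)$ takes values in $[0,1]$ and has transform $H(M_{[A]}/\sqrt{\alpha h})$. By (6),
$$\sum_{\nu\text{ supported on rows }A}\nu!\,H_\nu^2\,(\alpha h)^{-|\nu|}\le1.$$
Since $\alpha h\le1$, the second sum in (12) is at most
$$\binom{m'}{h}(\alpha h)^{2h}\le(em\alpha^2h)^h=(ec_0^4/4)^h\le e^{-h}.$$
So (12) is at most $2e^{-h}$, which proves the lemma. ∎

### A.4 Proof of Lemma 4

We may assume $p\ne0$, and scale $p$ so that the expression in parentheses equals $1$. Then
$$|X_0|\le1,\qquad\|X_j^-\|_2\le e^j\quad(j=0,\dots,h),\qquad\|X_h\|_2\le e^h.$$
Set
$$T=h-1,\qquad\rho=\frac1{256},\qquad K=\max\Big\{1,\ \max_{0\le t\le h}e^{-256t}\|X_t\|_2\Big\}<\infty.$$
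We will show that $K\le CK^\rho$, so that $K\le C$. The lemma then follows, because (8) gives $|\nabla^2p(0)|^2\le2\|X_1\|_2^2\le2e^{512}K^2$.

Let $\mathcal F_t$ be the Brownian filtration. Fix $t_0\in[0,T]$ and define the stopping time
$$\zeta=T\wedge\inf\big\{t\ge t_0:\ X_t\le0\ \text{ or }\ |V_t|\le8(X_t+X_{t_0})\big\}.$$

**Step 1: The process stops quickly.** If $X_{t_0}\le0$, then $\zeta=t_0$. Otherwise, $Y_t=X_t+X_{t_0}$ is at least $X_{t_0}>0$ on $[t_0,\zeta]$. Before time $\zeta$, the drift of $\sqrt{Y_t}$ is
$$-\tfrac18Y_t^{-3/2}|V_t|^2\le-8\sqrt{Y_t}.$$
Hence $e^{8(t\wedge\zeta-t_0)}\sqrt{Y_{t\wedge\zeta}}$ is a nonnegative local supermartingale, and therefore a supermartingale. It starts at $\sqrt{2X_{t_0}}$ and ends at no less than $e^{8(\zeta-t_0)}\sqrt{X_{t_0}}$. In both cases, Markov's inequality gives, for every $j$,
$$\mathbb P(\zeta\ge j\mid\mathcal F_{t_0})\le\sqrt2\,e^{-8(j-t_0)}.\tag{13}$$

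**Step 2: The gradient at the stopping time.** For integers $0\le j<T$, let $E_j=\{j\le\zeta<j+1,\ X_\zeta\le0\}$. Let $E_T=\{\zeta=T\}$. We claim that
$$\|V_\zeta\mathbf 1_{E_j}\|_2\le CK^\rho e^{2j}\qquad(0\le j\le T).\tag{14}$$

For $j=T$, use that $\|V_t\|_2$ is nondecreasing:
$$\|V_T\|_2^2\le\int_T^h\|V_t\|_2^2\,dt\le\|X_h\|_2^2\le e^{2T+2}.$$

For $j<T$, the strong Markov property and Gaussian integration by parts give, on $E_j$,
$$V_\zeta=\frac{\mathbb E[X_{j+2}(\beta_{j+2}-\beta_\zeta)\mid\mathcal F_\zeta]}{j+2-\zeta}.$$
The denominator lies in $[1,2]$. Pair this identity with a unit vector, and apply Hölder's inequality with exponents $1/(1-\rho)$, $2/\rho$ and $2/\rho$. Only a one-dimensional Gaussian moment appears, so
$$|V_\zeta|\le C\,\mathbb E\big[|X_{j+2}|\mid\mathcal F_\zeta\big]^{1-\rho}\,\mathbb E\big[X_{j+2}^2\mid\mathcal F_\zeta\big]^{\rho/2}.$$
Since $X_\zeta\le0$ on $E_j$,
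$$\mathbb E\big[|X_{j+2}|\mid\mathcal F_\zeta\big]=X_\zeta+2\,\mathbb E\big[X_{j+2}^-\mid\mathcal F_\zeta\big]\le2\,\mathbb E\big[(X_{j+2}^-)^2\mid\mathcal F_\zeta\big]^{1/2}.$$
Square the resulting bound, take expectations, and apply Hölder's inequality again. As $j+2\le h$, we obtain
$$\|V_\zeta\mathbf 1_{E_j}\|_2\le C\,\|X_{j+2}^-\|_2^{1-\rho}\,\|X_{j+2}\|_2^\rho\le Ce^{j+2}\cdot K^\rho e^{j+2}.$$
This proves (14).

**Step 3: Closing the estimate.** Outside the events $E_j$, we have $\zeta<T$ and $X_\zeta>0$. There $X_{t_0}>0$ and $|V_\zeta|\le8Y_\zeta$. On $\{X_{t_0}>0\}$, the variable $Y_\zeta$ is nonnegative and has conditional mean $2X_{t_0}$. Optional stopping for $V$ therefore gives
$$|V_{t_0}|\le16X_{t_0}^++\sum_{j=\lfloor t_0\rfloor}^T\mathbb E\big[|V_\zeta|\mathbf 1_{E_j}\mid\mathcal F_{t_0}\big].$$
By conditional Cauchy–Schwarz, (13) and (14), term $j$ has $L^2$ norm at most $CK^\rho e^{-4(j-t_0)}e^{2j}$. Summing over $j$,
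$$\|V_{t_0}\|_2\le16\|X_{t_0}\|_2+CK^\rho e^{2t_0}.$$

Since $t_0$ was arbitrary, on $[0,T]$ we have
$$\frac d{dt}\|X_t\|_2^2=\|V_t\|_2^2\le512\|X_t\|_2^2+CK^{2\rho}e^{4t}.$$
Grönwall's inequality and $|X_0|\le1$ give $\|X_t\|_2\le CK^\rho e^{256t}$ on $[0,T]$. On $[T,h]$ we have directly $\|X_t\|_2\le e^h\le e^{256t}$. Hence $K\le CK^\rho$, which completes the proof. ∎
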